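# A short proof of retrospective exact simulation for diffusions under a one-sided bound

Claude

*Autonomous unpublished manuscript*

**Keywords:** Brownian bridge; conditioned diffusions; exact simulation; rejection sampling; Vervaat transform

Consider a non-explosive scalar diffusion with unit diffusion coefficient and a differentiable, locally Lipschitz drift $\alpha$. Beskos, Papaspiliopoulos and Roberts showed that it can be simulated exactly if $\alpha^2+\alpha'$ is bounded below, is bounded above in one tail, and a certain end-point density exists and can be sampled. We give a short proof under the same hypotheses, which also covers diffusion bridges. The proposed path is an explicit function of its end point, a uniform variable and a three-dimensional Brownian loop. One Gaussian vector then bounds the whole path from below, and no decomposition at the minimum is needed.

## 1. Introduction

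Monte Carlo methods for diffusions usually rest on a time discretization and inherit its bias. For the equation

$$
\mathrm dX_t=\alpha(X_t)\,\mathrm dt+\mathrm dB_t,\qquad X_0=x,\quad t\in[0,T], \tag{1}
$$

to which many scalar models reduce by a change of variable, this bias can often be avoided. Beskos and Roberts (2005) achieved this by rejection sampling on path space when $\alpha^2+\alpha'$ is bounded. The main result of Beskos, Papaspiliopoulos and Roberts (2006), henceforth BPR, is that the upper bound is needed in one tail only. Under conditions 1–4 of Section 2, their algorithm EA2 produces in finite time an exact skeleton of $X$, or of a bridge of $X$. The skeleton can then be refined without using the drift.

The difficulty is that a lower bound for the proposed path must be known before the times at which the path is inspected can be chosen. BPR use the minimum of the path, and so require four ingredients:

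- the joint law of the minimum and its location;
- a sampler for that law, built from a mixture of inverse Gaussian and reciprocal inverse Gaussian variables;
- the decomposition of the conditioned path into two Bessel bridges, quoted from Asmussen *et al.* (1995);
- a Gaussian representation of Bessel bridges.

The later accounts of Pollock *et al.* (2016) and Pei *et al.* (2026) follow the same route. Layered bridges (Beskos *et al.* 2008) and localization (Chen and Huang 2013) remove the tail condition, but need series for two-sided boundary crossing. Blanchet *et al.* (2026) treat multivariate diffusions with bounded coefficients by parametrix expansions.

Our proof dispenses with the four ingredients. We write the proposal as a straight line, plus the norm of a three-dimensional Brownian loop read from a uniform starting time, minus the initial value of that norm. A norm is non-negative, so a lower bound is immediate. Conditioning on the bound amounts to fixing one value of a Gaussian process.

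That the rotated norm gives a Brownian bridge is known. It is Biane's (1986) converse to the theorem of Vervaat (1979), combined with the identification of the Brownian excursion with a Bessel bridge (Williams 1970). We do not quote these results, but prove what we need from the product rule and two Gaussian integrals. Density calculations of this kind are classical; see Imhof (1984). The change of measure and the Poisson acceptance test are those of Beskos and Roberts (2005) and BPR. Our contribution is to use the rotation as the proposal, which we have not seen done elsewhere, and the short proof that results.

Section 2 states the conditions and changes measure. Section 3 proves the main result, Theorem 2. The remaining material is not needed for that proof: Section 4 bounds the cost, Section 5 recovers EA2 itself from the same calculation, and Section 6 concludes.

## 2. Rejection sampling on path space

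Throughout, $\alpha$ is locally Lipschitz and the solution of (1) does not explode. Put $A(u)=\int_0^u\alpha(v)\,\mathrm dv$. The conditions of BPR are as follows.

1. The drift $\alpha$ is differentiable.
2. There is a probability density $h(u)\propto\exp\{A(u)-(u-x)^2/2T\}$ on $\mathbf R$.
3. For some constant $k$, the function $\phi=(\alpha^2+\alpha')/2-k$ is non-negative.
4. Either $\limsup_{u\to\infty}\phi(u)<\infty$ or $\limsup_{u\to-\infty}\phi(u)<\infty$.

Replacing $X$ by $-X$ if necessary, we assume the first alternative in condition 4. Since $\phi$ is locally bounded,

$$
M(b)=\sup_{u\ge b}\phi(u)<\infty\qquad\text{for every } b\in\mathbf R.
$$

As in BPR, we suppose that $h$ can be sampled and that $\phi$ and $M$ can be evaluated.

Let $\mathbb Q$ be the law of $X$ and $\mathbb W$ that of Brownian motion started at $x$. Let $\mathbb W^y$ be the law of the Brownian bridge from $x$ to $y$ on $[0,T]$. The integral $\int_0^T\alpha^2(\omega_t)\,\mathrm dt$ is finite for every continuous path $\omega$, so Girsanov's theorem (Liptser and Shiryaev 2001: Theorem 7.7) gives the first equality in

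$$
\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb W}(\omega)
=\exp\Big\{\int_0^T\alpha(\omega_t)\,\mathrm d\omega_t-\frac12\int_0^T\alpha^2(\omega_t)\,\mathrm dt\Big\}
=e^{A(\omega_T)-A(x)-kT}\,G(\omega),
$$

where $G(\omega)=\exp\{-\int_0^T\phi(\omega_t)\,\mathrm dt\}\in(0,1]$. The second equality is Itô's formula for $A$, which applies because $A'$ is locally absolutely continuous (Karatzas and Shreve 1991: Section 3.7).

Disintegrating $\mathbb W$ according to its end point and writing $\mathbb Z=\int\mathbb W^y\,h(y)\,\mathrm dy$, we obtain

$$
\mathbb Q(\mathrm d\omega)\propto G(\omega)\,\mathbb Z(\mathrm d\omega),\qquad
\mathbb Q^y(\mathrm d\omega)\propto G(\omega)\,\mathbb W^y(\mathrm d\omega). \tag{2}
$$

Here $\mathbb Q^y$, the law of $X$ given $X_T=y$, is defined for every $y$ and does not involve condition 2. It remains to propose a path and accept it with probability $G$, using finitely many random variables.

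## 3. Exact simulation under a one-sided bound

### 3.1. Building the Brownian bridge from a rotated loop

Let $p_t$ be the $N(0,t)$ density and $f_t$ the $N(0,tI_3)$ density, and put

$$
g_t(r)=-p_t'(r)=\frac rt\,p_t(r),\qquad q_t(r,s)=p_t(r-s)-p_t(r+s).
$$

Then $f_t(v)=g_t(|v|)/(2\pi|v|)$ for $v\neq0$, and $f_t(0)=p_t(0)/(2\pi t)$. We need two integrals. If $|v|=r>0$, polar coordinates give the surface integral

$$
\int_{|w|=s}f_t(w-v)\,\mathrm dw
=\frac{2\pi s^2}{(2\pi t)^{3/2}}\int_{-1}^1e^{-(r^2+s^2-2rsc)/2t}\,\mathrm dc
=\frac sr\,q_t(r,s). \tag{3}
$$

Also, for $r>0$ the function $t\mapsto g_t(r)$ has Laplace transform $e^{-r\sqrt{2\lambda}}$ (Karatzas and Shreve 1991: Section 2.8). Hence

$$
\int_0^tg_u(r)\,g_{t-u}(s)\,\mathrm du=g_t(r+s),\qquad r,s>0. \tag{4}
$$

Fix times $0=t_0<\dots<t_n=T$ and let $\Delta_i=t_i-t_{i-1}$. For $r=(r_0,\dots,r_n)$ with positive entries and $\theta\in(t_{j-1},t_j)$, define

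$$
F(\theta,r)=2\,g_{\theta-t_{j-1}}(r_{j-1})\;g_{t_j-\theta}(r_j)\prod_{i\ne j}q_{\Delta_i}(r_{i-1},r_i).
$$

**Lemma 1.** *For any real $z_0,\dots,z_n$, with $z-m=(z_0-m,\dots,z_n-m)$,*

$$
\int_{-\infty}^{\min_i z_i}\int_0^TF(\theta,z-m)\,\mathrm d\theta\,\mathrm dm=\prod_{i=1}^np_{\Delta_i}(z_i-z_{i-1}).
$$

*Proof.* Let $\Pi(m)=\prod_{i=1}^nq_{\Delta_i}(z_{i-1}-m,z_i-m)$. The $j$th factor has derivative $-2g_{\Delta_j}(z_{j-1}+z_j-2m)$. By (4) and the product rule, the inner integral is therefore $-\Pi'(m)$. Finally, $\Pi$ vanishes at $m=\min_iz_i$ and tends to the stated product as $m\to-\infty$. □

By a *loop* we mean a Brownian bridge $V$ in $\mathbf R^3$ from $0$ to $0$ on $[0,T]$, extended to all real times with period $T$.

**Theorem 1 (Vervaat, Biane).** *Let $V$ be a loop and let $\theta$ be independent of $V$ and uniform on $[0,T]$. Then $\beta_t=|V_{t-\theta}|-|V_{-\theta}|$, $0\le t\le T$, is a Brownian bridge from $0$ to $0$.*

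*Proof.* Condition on $\theta\in(t_{j-1},t_j)$. The vectors $v_i=V_{t_i-\theta}$ satisfy $v_0=v_n$, and the loop visits them in the cyclic order that starts with $v_j$ and ends with $v_{j-1}$. Thus $(v_1,\dots,v_n)$ has density

$$
\frac1{f_T(0)}\;f_{t_j-\theta}(v_j)\;\Big\{\prod_{i\ne j}f_{\Delta_i}(v_i-v_{i-1})\Big\}\;f_{\theta-t_{j-1}}(v_{j-1}).
$$

Integrate over the spheres $|v_i|=r_i$ in the reverse order, starting with $v_{j-1}$. By (3), each factor in braces becomes $(r_i/r_{i-1})\,q_{\Delta_i}(r_{i-1},r_i)$, and these ratios multiply to $r_{j-1}/r_j$. The last sphere contributes its area $4\pi r_j^2$. So the radii have conditional density

$$
\frac{2\pi T}{p_T(0)}\cdot4\pi r_j^2\cdot\frac{g_{t_j-\theta}(r_j)}{2\pi r_j}\cdot\frac{r_{j-1}}{r_j}\prod_{i\ne j}q_{\Delta_i}(r_{i-1},r_i)\cdot\frac{g_{\theta-t_{j-1}}(r_{j-1})}{2\pi r_{j-1}}
=\frac{T\,F(\theta,r)}{p_T(0)}.
$$

Consequently $(\theta,r_1,\dots,r_n)$ has joint density

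$$
F(\theta,r)/p_T(0),\qquad\text{where } r_0=r_n. \tag{5}
$$

Now put $m=-r_n$ and $z_i=r_i-r_n=\beta_{t_i}$, so that $z_0=z_n=0$ and $r=z-m$. The change from $(r_1,\dots,r_n)$ to $(z_1,\dots,z_{n-1},m)$ has unit Jacobian, and the radii are positive exactly when $m<\min_iz_i$. By Lemma 1, $(z_1,\dots,z_{n-1})$ has density $\prod_ip_{\Delta_i}(z_i-z_{i-1})/p_T(0)$, which is that of the Brownian bridge. Since $\beta$ is continuous, the result follows. □

### 3.2. The algorithm

Let $Y\sim h$ be independent of $(\theta,V)$. By Theorem 1, the path

$$
\omega_t=x+\frac tT\,(Y-x)+|V_{t-\theta}|-|V_{-\theta}|,\qquad 0\le t\le T, \tag{6}
$$

has law $\mathbb Z$. If instead $Y=y$ is fixed, it has law $\mathbb W^y$. In both cases

$$
\omega_t\ \ge\ L:=\min\{x,Y\}-|V_{-\theta}|\qquad\text{for all }t\in[0,T]. \tag{7}
$$

**Loop algorithm**

1. *Draw $Y\sim h$, a uniform $\theta\in[0,T]$, and $V_{-\theta}\sim N\big(0,\,T^{-1}\theta(T-\theta)I_3\big)$. Compute $L$.*
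2. *Draw a unit-rate Poisson process $\Phi=\{(s_i,u_i)\}$ on $[0,T]\times[0,M(L)]$.*
3. *Draw $V$ at the times $s_i-\theta$ modulo $T$, given $V_{-\theta}$ and $V_0=V_T=0$. Compute each $\omega_{s_i}$ from (6).*
4. *If $u_i\ge\phi(\omega_{s_i})$ for every $i$, return the collection $S$ of variables drawn in this round. Otherwise start again.*

Step 3 is ordinary Gaussian interpolation. Between adjacent known times $a<b$, the vector $V_t$ is normal with mean $\{(b-t)V_a+(t-a)V_b\}/(b-a)$ and covariance $(t-a)(b-t)I_3/(b-a)$.

**Theorem 2.** *Let $\alpha$ be locally Lipschitz, let (1) be non-explosive, and assume conditions 1–4.*

*(i) Almost surely, the loop algorithm stops after drawing finitely many random variables.*

*(ii) Join the values of $V$ recorded in $S$ by independent three-dimensional Brownian bridges. Then the path (6) has law $\mathbb Q$. In particular, the skeleton is exact, and it can be extended to any finite set of times by Gaussian interpolation that does not involve $\alpha$.*

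*(iii) If $Y$ is fixed at $y\in\mathbf R$, then (i) and (ii) hold with $\mathbb Q^y$ in place of $\mathbb Q$, and condition 2 is not needed.*

*Proof.* Consider one round, and imagine that the whole loop $V$ is drawn in step 1. The conditional law of $\Phi$ given $(Y,\theta,V)$ depends on $V$ only through $V_{-\theta}$. Hence, given $(Y,\theta,V_{-\theta},\Phi)$, the process $V$ is still a loop pinned at one time, and the times in step 3 are fixed. So step 3 samples from the correct law. By the Markov property, given $S$ the loop consists of independent Brownian bridges between its recorded values. Acceptance is determined by $S$, so this remains true of an accepted round.

By (7), the region $\{(s,u):0\le s\le T,\ 0\le u<\phi(\omega_s)\}$ lies inside the rectangle of step 2. The round is accepted exactly when $\Phi$ has no point in this region, whose area is $\int_0^T\phi(\omega_s)\,\mathrm ds$. Therefore

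$$
\mathrm P[\text{accept}\mid Y,\theta,V]=G(\omega).
$$

The acceptance probability is thus $\epsilon=\int G\,\mathrm d\mathbb Z>0$, and given acceptance $\omega$ has law $G\,\mathrm d\mathbb Z/\epsilon$. By (2), this law is $\mathbb Q$.

The rounds are independent and identically distributed, and each is finite because $M(L)<\infty$. This proves (i) and (ii). For (iii), replace $\mathbb Z$ by $\mathbb W^y$. □

## 4. The cost of the algorithm

Let $D$ be the number of Poisson points in one round, and $N$ the total number up to and including the accepted round. Apart from the draw of $Y$, a round uses $3(D+1)$ normal variables. Write $m\ge L$ for the minimum of the proposed path.

The next two results correspond to Propositions 3 and 4 of BPR and are proved in the Appendix. They hold under the hypotheses of Theorem 2, with $\phi$ bounded at $+\infty$, both for $Y\sim h$ and for fixed $Y$.

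**Proposition 1.** *We have*

$$
\epsilon\ge\exp\{-T\,\mathrm E[M(m)]\},\qquad \mathrm E[D]=T\,\mathrm E[M(L)],\qquad \mathrm E[N]=\mathrm E[D]/\epsilon .
$$

**Proposition 2.** *Suppose also that $\alpha$ is bounded below and that, for some $c>0$ and $b_0$, $M(b)\le e^{-cb}$ whenever $b\le b_0$. Then $\mathrm E[M(m)]\le\mathrm E[M(L)]<\infty$, and so $\mathrm E[N]<\infty$.*

In the logistic growth model studied by BPR, the transformed drift has the form $c_1+c_2e^{-c_3u}$ with $c_2,c_3>0$. Then $\phi$ is a quadratic polynomial in $e^{-c_3u}$, and Proposition 2 applies with $c=3c_3$.

## 5. Recovering the minimum

The loop algorithm and EA2 have the same proposal law and hence the same acceptance probability. However, $L$ may lie below $m$, so the loop algorithm may draw more Poisson points, and it does not report $m$. Both differences can be removed with Lemma 1, still without inverse Gaussian variables.

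**Proposition 3.** *Fix $y$, and let $d=|y-x|$. Take independent variables $\xi\sim N(0,1)$, $U$ uniform on $(0,1)$ and $\zeta\sim N(0,I_3)$. Set*

$$
\gamma=\frac{T^2\xi^2}{d^2+T\xi^2},\qquad
m=\min\{x,y\}-|\zeta|\sqrt{\gamma U(1-U)},\qquad
\theta=\begin{cases}U\gamma,&x\le y,\\ T-U\gamma,&x>y.\end{cases}
$$

*Let $\mathbf e$ be a unit vector in $\mathbf R^3$. Given $(m,\theta)$, let $\tilde V$ consist of independent Brownian bridges from $(x-m)\mathbf e$ to $0$ on $[0,\theta]$ and from $0$ to $(y-m)\mathbf e$ on $[\theta,T]$. Then $m+|\tilde V|$ has law $\mathbb W^y$, and it attains its minimum $m$ at time $\theta$.*

The proof is in the Appendix. The path decomposition here is Theorem 2 of BPR, taken by them from Asmussen *et al.* (1995). The law of $\gamma$ and the uniformity of $U$ appear in Lupu *et al.* (2015: Theorems 1.3 and 2.4).

Now draw $(Y,m,\theta)$ in step 1 by Proposition 3, set $L=m$, and use $m+|\tilde V|$ in place of (6). The result is EA2. Given the variables of step 1, $\tilde V$ is again a pair of independent Brownian bridges, so the proofs of Theorem 2 and Proposition 1 apply as before. They give $\mathrm E[D]=T\,\mathrm E[M(m)]$, the cost stated by BPR, and this is finite under the hypotheses of Proposition 2.

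## 6. Conclusions

Under the one-sided condition, the acceptance test needs only some lower bound for the proposed path, and (6) supplies one that is compatible with Gaussian interpolation. The proof then consists of Girsanov's formula, the void probability of a Poisson process and the calculation of Section 3.1.

The representation gives no upper bound for the path, so it does not remove condition 4. We have not compared running times numerically.

## Appendix

*Proof of Proposition 1.* Since $G(\omega)\ge e^{-TM(m)}$, the bound on $\epsilon$ follows from Jensen's inequality. Given $L$, the variable $D$ is Poisson with mean $TM(L)$.

Let $D_i$ be the number of points in round $i$, and let $I$ be the index of the first accepted round. The event $\{I\ge i\}$ is independent of $D_i$, so

$$
\mathrm E[N]=\sum_{i\ge1}\mathrm E[D_i]\,\mathrm P[I\ge i]=\mathrm E[D]/\epsilon. \qquad\square
$$

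*Proof of Proposition 2.* As $M$ is non-increasing, $M(m)\le M(L)\le M(b_0)+e^{-cL}$. By independence,

$$
\mathrm E[e^{-cL}]=\mathrm E[e^{-c\min\{x,Y\}}]\;\mathrm E[e^{c|V_{-\theta}|}].
$$

The second factor is finite because, given $\theta$, the coordinates of $V_{-\theta}$ are centred normal variables with variance at most $T/4$. The first is clearly finite for fixed $Y$. If $Y\sim h$ and $\alpha\ge\delta$, then $A(u)\le\delta u$ for $u\le0$. The left tail of $h$ is then bounded by a multiple of a Gaussian density, and the first factor is again finite. □

*Proof of Proposition 3.* By time reversal we may assume $x\le y$. Put $a=x-m$. Given $\gamma$, the pair $(\theta,a)$ is distributed as $(\theta,|V_{-\theta}|)$ for a loop of length $\gamma$. By (5) with $n=1$, its density is $2g_\theta(a)g_{\gamma-\theta}(a)/p_\gamma(0)$ for $0<\theta<\gamma$.

If $d=0$, then $\gamma=T$. If $d>0$, then $\xi^2=d^2/(T-\gamma)-d^2/T$, and a change of variable shows that $\gamma$ has density

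$$
\frac{d\sqrt T\,e^{-\xi^2/2}}{\sqrt{2\pi\gamma(T-\gamma)^3}}=\frac{p_\gamma(0)\,g_{T-\gamma}(d)}{p_T(d)},\qquad 0<\gamma<T.
$$

In that case, multiply the two densities and integrate over $\gamma\in(\theta,T)$ using (4). In both cases $(m,\theta)$ has density

$$
2\,g_\theta(x-m)\,g_{T-\theta}(y-m)/p_T(d),\qquad m<x,\quad0<\theta<T. \tag{8}
$$

Condition on $m$ and on $\theta\in(t_{j-1},t_j)$. Write $v_i=\tilde V_{t_i}$ and $r_i=|v_i|$, so that $r_0=x-m$ and $r_n=y-m$. The vectors $v_j,\dots,v_{n-1}$ have density

$$
f_{t_j-\theta}(v_j)\prod_{i>j}f_{\Delta_i}(v_i-v_{i-1})\Big/f_{T-\theta}(v_n).
$$

Apply (3) to $v_j,\dots,v_{n-1}$ in that order. The ratios of radii multiply to $r_j/r_n$, so $(r_j,\dots,r_{n-1})$ has density

$$
g_{t_j-\theta}(r_j)\prod_{i>j}q_{\Delta_i}(r_{i-1},r_i)\Big/g_{T-\theta}(y-m),
$$

which equals $1$ when $j=n$. Symmetrically, and independently, $(r_1,\dots,r_{j-1})$ has density

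$$
g_{\theta-t_{j-1}}(r_{j-1})\prod_{i<j}q_{\Delta_i}(r_{i-1},r_i)\Big/g_\theta(x-m).
$$

Put $z_i=m+r_i$. Multiplying the last two densities by (8) shows that $(m,\theta,z_1,\dots,z_{n-1})$ has density $F(\theta,z-m)/p_T(d)$ on $\{m<\min_iz_i\}$. By Lemma 1, $(z_1,\dots,z_{n-1})$ has density $\prod_ip_{\Delta_i}(z_i-z_{i-1})/p_T(d)$, as it does under $\mathbb W^y$. The statement about the minimum holds because $\tilde V_\theta=0$. □
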